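# Long-horizon greedy Q-learning follows the central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how Q-learning explores when it has no exploration rule. Watkins' recursion is run with greedy actions along one trajectory of a finite communicating Markov decision process. Costs lie in $[0,1]$, the optimal average cost is positive, and step-sizes are indexed by the total number of updates. In three long-horizon regimes, we prove that the visit frequencies and the relative values approach primal and dual points on the central path of the average cost linear program.

With a zero initial table, discount factor $\alpha$ and constant step-size at most $(1-\alpha)^3$, the iterates trace this path in the limit $\alpha\to1$. With $\alpha=1$ and step-sizes $n^{-\beta}$, $2/3<\beta<1$, the frequencies converge almost surely to the minimizer of Karmarkar's potential. With the same step-sizes and a suitable problem-independent schedule $\alpha_n\uparrow1$, they converge almost surely to the analytic centre of the optimal face, and we obtain the exact asymptotic regret.

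*Keywords:* Q-learning; Exploration; Markov decision processes; Two-timescale stochastic approximation; Interior-point methods

## 1. Introduction

Markov decision processes (MDPs) with unknown transition probabilities are commonly solved by Q-learning. Its classical convergence theory assumes that every state–action pair is updated infinitely often (Tsitsiklis, 1994; Watkins & Dayan, 1992). This is usually enforced by adding random actions (Singh, Jaakkola, Littman, & Szepesvári, 2000). A regret bound for such a scheme is given in Singh, Chandak, Moulines, Borkar, and Bambos (2026). Alternatively, one adds confidence bonuses (Jin, Allen-Zhu, Bubeck, & Jordan, 2018; Wei, Jafarnia-Jahromi, Luo, Sharma, & Jain, 2020).

Bhatnagar and Babu (2008) drive a randomized policy towards the greedy one on a fast timescale. Their second algorithm updates only the actions drawn from that policy, with a zero initial table and a common step-size. They argue that no separate exploration step is then needed, and they expect tied optimal actions to receive equal probabilities. This raises a basic question. If the policy is exactly greedy and only the chosen action is updated, how often is each action tried?

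Partial answers are known. Greedy Q-learning with optimistic initial values reaches a goal in polynomial time in deterministic problems (Koenig & Simmons, 1993). With sufficiently optimistic values, it finds a near-optimal policy with high probability in stochastic ones (Even-Dar & Mansour, 2001). These results do not identify the visit frequencies. The closest result we know concerns a single state: a decision maker whose aspiration level is unattainable picks each alternative with frequency inversely proportional to its shortfall (Gilboa & Pazgal, 2001; Gilboa & Schmeidler, 1996).

A separate literature solves linear programs by following the central path of the logarithmic barrier (Karmarkar, 1984; Megiddo, 1989). This barrier and the related inverse-gap rule have been built into learning algorithms by design (Abe & Long, 1999; Lee, Luo, Wei, & Zhang, 2020; Li, Yan, Chen, & Fan, 2024). Natural policy gradient methods have a similar geometric interpretation (Müller & Montúfar, 2024).

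In this paper, we show that Watkins' recursion already contains an interior-point method. We assume that the MDP is finite and communicating, with costs in $[0,1]$ and positive optimal average cost. For small step-sizes and discount factors near one, the recursion separates into two timescales. On the faster one, the relative values maximize the logarithmic barrier of the Bellman inequalities, and the switching of the greedy action generates the corresponding primal solution. On the slower one, the common level of the table moves this primal–dual pair along the central path.

For constant parameters and a zero initial table, this gives the limiting learning curve (Theorem 1). Without discounting, it gives the almost sure limit of the visit frequencies (Theorem 2). When the discount factor increases to one on a suitable schedule, it gives almost sure average cost optimality, and for a narrower range of schedules the asymptotic number of visits to every pair (Theorem 3). The results are asymptotic, with constants that depend on the MDP, and they do not improve the regret bounds available with bonuses. We analyse the exactly greedy rule and not the gradient search of Bhatnagar and Babu (2008).

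Section 2 describes the central path and the algorithms. Section 3 contains the proofs. Section 4 works out two routing examples, and Section 5 concludes.

## 2. Framework and algorithms

Let $S=\{1,\dots,s\}$ be the state space and $U(i)$ the finite set of actions in state $i$. Let $E$ be the set of pairs $e=(i,u)$, and let $m=|E|$. When $e$ and $i$ occur in one formula, $i$ is the state of $e$. The transition probabilities are $p(e,j)$ and the costs are $g(e,j)\in[0,1]$, with means $\bar g_e=\sum_jp(e,j)g(e,j)$. For $f\in\mathbf R^S$, write

$$P_ef=\sum_jp(e,j)f(j),\qquad (Lf)_e=P_ef-f(i).$$

The span $\mathrm{sp}(\cdot)$ of a vector is its largest entry minus its smallest. Define

$$\mathcal X=\Big\{x\in\mathbf R_+^E:\ \sum_ex_e=1,\ \ x\cdot Lf=0\ \ \forall f\Big\},\qquad \rho^*=\min_{x\in\mathcal X}\bar g\cdot x. \tag{1}$$

**Assumption.** The MDP is communicating, that is, every state can be reached from every other under some policy. Also, $\rho^*>0$.

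The second condition can always be arranged by replacing $g$ with $(1+g)/2$.

The dual of (1) maximizes $\rho$ subject to nonnegativity of the slacks $\delta_e(\rho,h)=\bar g_e-\rho+(Lh)_e$. For $x\in\mathcal X$,

$$x\cdot\delta(\rho,h)=\bar g\cdot x-\rho\geqslant\rho^*-\rho. \tag{2}$$

It is standard (Puterman, 1994, Chapters 8–9) that $\rho^*$ is the optimal average cost and that some $h^*\geqslant0$ satisfies

$$\min_{u\in U(i)}\delta_{(i,u)}(\rho^*,h^*)=0,\qquad i\in S. \tag{3}$$

Let $C$ be the largest mean hitting time under the uniformly random policy. Optional stopping gives, for $a\geqslant0$,

$$(Lf)_e\geqslant-a\ \ \forall e\quad\Longrightarrow\quad\mathrm{sp}(f)\leqslant Ca. \tag{4}$$

### 2.1. The central path

Fix $\rho\in[0,\rho^*)$. By (3) and (4), the set $\{h:\delta(\rho,h)>0\}$ is nonempty and bounded modulo constants. The barrier $\sum_e\log\delta_e(\rho,h)$ has a maximizer $h^\rho$ on this set, unique up to a constant. Its slacks $\delta^\rho$ are continuous in $\rho$ and satisfy

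$$\sum_e(Lf)_e/\delta_e^\rho=0\qquad\forall f. \tag{5}$$

Put

$$\mu(\rho)=\Big(\sum_e1/\delta^\rho_e\Big)^{-1},\qquad x_e^\rho=\mu(\rho)/\delta_e^\rho. \tag{6}$$

Then $x^\rho\in\mathcal X$ and $x_e^\rho\delta_e^\rho=\mu(\rho)$ for every $e$. These are the equations of the central path of (1). Equivalently, $x^\rho$ minimizes $\bar g\cdot x-\mu(\rho)\sum_e\log x_e$ over $\mathcal X$.

Applying (2) to $x^\rho$ and to an optimal $x$, and using (4), we get

$$(\rho^*-\rho)/m\leqslant\mu(\rho)\leqslant\rho^*-\rho,\qquad \mu(\rho)\leqslant\delta_e^\rho\leqslant C, \tag{7}$$

with a constant $C$ depending only on the MDP. By (2) and the arithmetic–geometric mean inequality for the numbers $x_e\delta_e^0$, the point $x^0$ is the unique minimizer over $\mathcal X$ of Karmarkar's potential $m\log(\bar g\cdot x)-\sum_e\log x_e$.

Let $E^*$ be the set of pairs that have positive mass in some optimal solution of (1). We use the following classical fact (McLinden, 1980; Megiddo, 1989). As $\rho\uparrow\rho^*$, the pair $(x^\rho,\delta^\rho)$ converges to an optimal primal–dual pair $(x^\infty,\delta^\infty)$, where $\delta^\infty=\delta(\rho^*,h^\infty)$ for some $h^\infty$. The point $x^\infty$ is the analytic centre of the optimal face: it maximizes $\sum_{e\in E^*}\log x_e$ among optimal solutions. Moreover, $\delta^\infty_e>0$ exactly when $e\notin E^*$.

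### 2.2. The algorithms

Let $V_n(i)=\min_uQ_n(i,u)$. In state $X_n$, pick any pair $e_n=(X_n,u_n)$ with $Q_n(e_n)=V_n(X_n)$. Ties may be broken by any non-anticipative rule. Observe $X_{n+1}\sim p(e_n,\cdot)$ and $g_n=g(e_n,X_{n+1})$, and set

$$Q_{n+1}(e_n)=Q_n(e_n)+b(n)d_n,\qquad d_n=g_n+\alpha_nV_n(X_{n+1})-Q_n(e_n). \tag{8}$$

The other entries are unchanged. Write $t_n=\sum_{k<n}b(k)$. We consider three choices of the parameters.

**Algorithm-1.** $Q_0=0$, $\alpha_n=\alpha\in(0,1)$ and $b(n)=b\in(0,(1-\alpha)^3]$.

**Algorithm-2.** $Q_0\geqslant0$ is arbitrary, $\alpha_n=1$ and $b(n)=(n+1)^{-\beta}$ with $2/3<\beta<1$.

**Algorithm-3.** $Q_0$ and $b(n)$ are as in Algorithm-2, and $\alpha_n=1-(1+t_n)^{-\theta}$ with $1/2<\theta<1$.

Algorithm-1 is ordinary Q-learning with optimistic initial values. Discount factors increasing to one were used for value iteration by Hordijk and Tijms (1975).

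## 3. Convergence analysis

We follow the two-timescale viewpoint of Borkar (1997). Direct estimates are needed because the greedy rule is discontinuous and the table is not uniformly bounded.

For $t\in[t_n,t_{n+1})$, put $Q_e(t)=Q_n(e)$ and $V_i(t)=V_n(i)$, and say that $e_n$ is *played* at time $t$. Let $A_e[r,t]$ be the length of time in $[r,t]$ during which $e$ is played. Let $N_n(e)=\#\{k<n:e_k=e\}$.

The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on running time indices. For Algorithm-1 they depend only on the MDP. For the other algorithms they may also depend on $\beta$, $\theta$, $Q_0$ and the sample path.

### 3.1. Noise and stability

Let $H_n$ equal $1/(1-\alpha)$, $1+t_n$ and $(1+t_n)^\theta$ for the three algorithms, respectively. Induction gives $0\leqslant Q_n\leqslant CH_n$, and hence $(1-\alpha_n)V_n\leqslant C$. Let $\mathbf F_n$ be the history up to the choice of $e_n$, and put

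$$B_n=1+\max_{k\leqslant n}\mathrm{sp}(Q_k),\qquad \xi_n=d_n-\mathrm E[d_n|\mathbf F_n].$$

Then $d_n\leqslant B_n$, $|d_n|\leqslant CB_n$ and $|\xi_n|\leqslant B_n$.

For Algorithm-1, fix $T>0$, restrict to $n\leqslant N=\lceil T/(b(1-\alpha))\rceil$, and put $\kappa_n=3\sqrt{b\log N}$. Since $b\leqslant(1-\alpha)^3$, we have $\kappa_n=o(1-\alpha)$ as $\alpha\to1$.

For Algorithms 2 and 3, put $\kappa_n=3\sqrt{b(n)\log(n+2)}$. This sequence is eventually decreasing. Since $\beta>2/3$, we have $\kappa_n=o(1/t_n)$ and $\sum_nb(n)\kappa_n<\infty$.

**Lemma 1.** *For Algorithms 2 and 3, almost surely there is $n_0$ such that, for all $n\geqslant l\geqslant n_0$, all $e$ and all $f$,*

$$\Big|\sum_{k=l}^{n-1}b(k)1\{e_k=e\}\xi_k\Big|\leqslant\kappa_lB_n(1+A_e[t_l,t_n]), \tag{9}$$

$$\Big|\sum_eA_e[t_l,t_n](Lf)_e\Big|\leqslant C\kappa_l(1+t_n-t_l)\,\mathrm{sp}(f). \tag{10}$$

*For Algorithm-1, these bounds hold for all $0\leqslant l\leqslant n\leqslant N$ with probability tending to one as $\alpha\to1$.*

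**Proof.** Let $\zeta_k$ be martingale differences with $|\zeta_k|\leqslant1$, and put $Z_n=\sum_{k=l}^{n-1}b(k)1\{e_k=e\}\zeta_k$. The processes

$$\exp\big(\pm\lambda Z_n-\lambda^2b(l)A_e[t_l,t_n]/2\big)$$

are supermartingales. Take $\lambda=\kappa_l/(3b(l))$. By the maximal inequality, $|Z_n|\leqslant\kappa_l(1+A_e[t_l,t_n])$ for all $n$, except with probability $2(l+2)^{-3}$, or $2N^{-3}$ for Algorithm-1. Apply the Borel–Cantelli lemma, or a union bound over $l\leqslant N$.

For (9), take $\zeta_k=\xi_k/B_k$ and sum by parts, using that $B_k$ is nondecreasing. For (10), take $\zeta_k=1\{X_{k+1}=j\}-p(e_k,j)$ for each $j$, and note that $|\sum_{k=l}^{n-1}b(k)(f(X_{k+1})-f(X_k))|\leqslant b(l)\,\mathrm{sp}(f)$. □

From now on we work on the event of Lemma 1, with $n_0=0$ for Algorithm-1. We take $n_0$ large, or $\alpha$ near one, so that $\kappa_n$ is small and nonincreasing for $n\geqslant n_0$. A *block* is an index interval $[l,n]$ with $1/4\leqslant t_n-t_l\leqslant1/2$.

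**Lemma 2.** *For Algorithms 2 and 3, almost surely $\sup_nB_n<\infty$ and $\min_eQ_n(e)\to\infty$. For Algorithm-1, $B_N\leqslant C$ when $\alpha$ is sufficiently close to one.*

**Proof.** Define

$$M_n(i)=\max_{k\leqslant n}V_k(i),\quad D_n=M_n-V_n,\quad D_n^*=\max_{k\leqslant n,\,i}D_k(i),\quad K_n=\max_{k\leqslant n,\,e}Q_k(e).$$

*Step 1: it suffices to bound $D_n^*$.* For $n\geqslant l\geqslant n_0$ and $k\leqslant n$,

$$Q_k(e)\leqslant\max\{K_l,\ \bar g_e+\alpha_nP_eM_n\}+3\kappa_lB_n. \tag{11}$$

This is trivial for $k\leqslant l$. Otherwise, let $y$ be the maximum on the right plus $\kappa_lB_n$, and consider the last index in $[l,k]$ at which $Q(e)\leqslant y$. The next step adds at most $b(l)B_n\leqslant\kappa_lB_n$. At every later update of $e$ before $k$, the conditional mean of $d$ is at most $-\kappa_lB_n$. By (9), these updates together add at most $\kappa_lB_n$. This proves (11).

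The right side of (11) also bounds $M_n(i)$. Thus $f=\max\{M_n,K_l\}$ satisfies $Lf\geqslant-1-3\kappa_lB_n$. By (4) and (11),

$$K_n\leqslant\min_iM_n(i)+K_l+C(1+\kappa_lB_n). \tag{12}$$

Since $\min Q_n\geqslant\min M_n-D_n^*$, it follows that $B_n\leqslant K_l+D_n^*+C(1+\kappa_lB_n)$. Fixing one $l$ with $C\kappa_l\leqslant1/2$ gives $B_n\leqslant C(1+D_n^*)$. For Algorithm-1 we take $l=0$, so that $K_l=0$.

*Step 2: the running maximum is nearly feasible.* We claim that

$$\bar g_e+\alpha_nP_eM_n-M_n(i)\geqslant-C\kappa_nB_n \tag{13}$$

for all large $n$. For Algorithm-1 this holds for every $n\leqslant N$, by (11) with $l=0$.

For the other algorithms, put $v_k=V_k(X_k)$. Then

$$d_k\geqslant g_k-(1-\alpha_k)V_k(X_{k+1})+v_{k+1}-v_k-b(k)|d_k|. \tag{14}$$

Multiply by $b(k)$ and sum over $k<n$. The left side is at most $mK_n$. By (3) and martingale convergence, $\sum b(k)g_k\geqslant\rho^*t_n-C$. The other terms satisfy

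$$\sum b(k)(1-\alpha_k)\leqslant Ct_n/H_n,\qquad \sum b(k)(v_{k+1}-v_k)\geqslant-v_0,\qquad\sum b(k)^2|d_k|=o(t_n).$$

The last estimate uses $|d_k|\leqslant C(1+t_k)$ and $\sum b(k)^2<\infty$. Hence $K_n\geqslant cH_n$ for large $n$.

Take $l=\lfloor\gamma n\rfloor$, with $\gamma>0$ so small that eventually $K_l\leqslant CH_l\leqslant K_n/4$. Since $\kappa_lB_n=o(H_n)$, (12) gives $\min M_n>K_l+3\kappa_lB_n$ for large $n$. Now (11) and $\kappa_l\leqslant C\kappa_n$ yield (13).

*Step 3: $D_n^*$ is bounded.* At most one action in state $i$ has its Q-value below $M_n(i)$. This follows by induction, because such an action is the only greedy one and the others remain unchanged. Consequently, for $i=X_k$,

$$D_{k+1}(i)=(D_k(i)-b(k)d_k)^+.$$

By (13), $-d_k\leqslant-\xi_k+C\kappa_kB_k+D_k^*-D_k(i)$.

Let $t_n-t_l\leqslant1/2$, and suppose that $a=D_n^*-D_l^*>0$. Choose a state and an index attaining $D_n^*$. Sum the recursion from the last preceding index at which that state had $D(i)\leqslant D_l^*$. No truncation occurs on this stretch, so (9) gives $a\leqslant a/2+C\kappa_lB_n$. By Step 1,

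$$1+D_n^*\leqslant(1+D_l^*)/(1-C\kappa_l).$$

The sum of $\kappa_l$ over consecutive blocks is finite, and it tends to zero for Algorithm-1. Thus $D_n^*$ and $B_n$ are bounded. For Algorithms 2 and 3, Step 2 shows that $\min M_n\to\infty$, so $\min Q_n\to\infty$. □

### 3.2. The faster timescale

On this timescale, discounting subtracts a nearly constant amount $\rho\approx(1-\alpha_n)V_n(j)$ from every cost.

The idea of the proof is as follows. If the Q-values in state $i$ stay tied and rise at a common speed $y_i$, then $e$ must be played with frequency $x_e=y_i/\delta_e$. The barrier therefore changes at the rate

$$\sum_e\frac{(Ly)_e}{\delta_e}=\sum_{e,j}x_e\,p(e,j)\Big(\frac{y_j}{y_i}-1\Big)\geqslant x\cdot L\log y=0.$$

The last equality holds because $x$ is generated by a trajectory and so belongs to $\mathcal X$. The next result makes this argument precise. It is deterministic, and its constants depend only on $B$ and the MDP.

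**Proposition 1.** *For every $B\geqslant1$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\leqslant\varepsilon_0$, $\rho\geqslant0$ and $\Delta:=\rho^*-\rho\geqslant\varepsilon^{1/200}$. Let $J$ be an interval of length $\tau=1/\varepsilon$ on which $\mathrm{sp}(Q(t))\leqslant B$. Suppose that, for all $[r,t]\subset J$, all $e$ and all $f$,*

$$\Big|Q_e(t)-Q_e(r)-\int_r^t\delta_e(\rho,V)\,dA_e\Big|\leqslant\varepsilon, \tag{15}$$

$$\Big|\sum_eA_e[r,t](Lf)_e\Big|\leqslant\varepsilon\,\mathrm{sp}(f). \tag{16}$$

*If $[t,t+1]$ lies in the second half of $J$, then for every $e$ we have $Q_e(t)-V_i(t)\leqslant\varepsilon^{1/100}$, and each of the ratios*

$$\frac{\delta_e(\rho,V(t))}{\delta_e^\rho},\qquad\frac{A_e[t,t+1]}{x_e^\rho},\qquad\frac{V_i(t+1)-V_i(t)}{\mu(\rho)}$$

*is within $\varepsilon^{1/100}$ of one.*

**Proof.** Shift time so that $J=[0,\tau]$. Write

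$$M_i(t)=\max_{0\leqslant r\leqslant t}V_i(r),\qquad D=M-V,\qquad\delta=\delta(\rho,V),\qquad\sigma=\delta(\rho,M)=\delta+LD.$$

In Steps 1–3, a *window* is an interval of length $\eta=\sqrt\varepsilon$. Quantities are evaluated at its left endpoint, and $A_e$ is the time for which $e$ is played in it. By (15), $Q$, $V$ and $M$ vary by $O(\eta)$ in a window, and the increment of $Q_e$ is $A_e\delta_e+O(\varepsilon)$.

*Step 1: all values rise.* By (3), $\delta\geqslant\Delta+L(V-h^*)$. So, by (16), $\sum_eQ_e$ gains at least $\Delta\eta/2$ in each window. The span bound then gives

$$V_i(t)-V_i(r)\geqslant\Delta(t-r)/(2m)-2B-1,\qquad r\leqslant t. \tag{17}$$

In particular, $0\leqslant D_i\leqslant2B+1$, so $\mathrm{sp}(M)$ and $|\sigma_e|$ are at most $C$. Choose a multiple $R\leqslant C/\Delta$ of $\eta$ such that the right side of (17) is at least $2B+2$ when $t-r\geqslant R$. Every $V_i$ then sets a new maximum in every interval of length $R$.

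*Step 2: $M$ is nearly feasible.* For $t\geqslant R$,

$$Q_e(t)\leqslant M_i(t)+\varepsilon,\qquad\sigma_e(t)\geqslant-\varepsilon. \tag{18}$$

Indeed, $Q_e(t)\geqslant V_i(t)\geqslant Q_e(0)+1$, so $e$ has been played. It was greedy when last played, and (15) gives the first bound.

For the second, put $y=\max\{Q_e(0),\bar g_e-\rho+P_eM(t)\}$. Whenever $e$ is played before $t$ with $Q_e>y$, we have $\delta_e<0$. Applying (15) from the last crossing of $y$ shows that $Q_e\leqslant y+\varepsilon$ on $[0,t]$. Hence $M_i(t)\leqslant y+\varepsilon$. Since $M_i(t)\geqslant Q_e(0)+1$, the second bound follows.

*Step 3: the Q-values become tied and nearly monotone.* Put

$$F_e=(M_i-Q_e)^+,\qquad\Phi=\sum_eF_e^2,\qquad\Gamma_e=\sum_jp(e,j)(D_j-D_i)^2.$$

Over a window, the increment of $F_e^2$ is at most

$$-2A_eD_i\delta_e+C\varepsilon=A_e\big(2D_i(LD)_e-2D_i\sigma_e\big)+C\varepsilon. \tag{19}$$

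If $M_i$ increases in the window, this holds because $F_e\leqslant D_i=O(\eta)$ throughout it. Otherwise it follows from $((a-d)^+)^2\leqslant(a^+)^2-2a^+d+d^2$, since $F_e=D_i+O(\eta)$ whenever $A_e>0$.

Let $\Psi=\sum_eA_e(\Gamma_e+2D_i\sigma_e^+)$. We have $2D_i(LD)_e=(LD^2)_e-\Gamma_e$. By (16), (18) and (19), the increment of $\Phi$ over the window is at most $-\Psi+C\varepsilon$.

Next put $f=M-h^*-\min(M-h^*)$, so that $0\leqslant f\leqslant C$ and $\sigma\geqslant\Delta+Lf$. Then

$$\big|D_i^2(Lf)_e-(L(D^2f))_e\big|\leqslant C\sum_jp(e,j)|D_j^2-D_i^2|\leqslant\tfrac12\Delta D_i^2+C\Gamma_e/\Delta.$$

Multiply $\sigma_e\geqslant\Delta+(Lf)_e$ by $A_eD_i^2$, sum over $e$, and use (16) and $D_i\leqslant C$. This gives

$$\sum_eA_eD_i^2\leqslant C\Delta^{-2}(\Psi+\varepsilon). \tag{20}$$

Consider an interval $[r,r+R]$ with $r\geqslant R$. By Step 1, each $F_e$ vanishes somewhere in it. By (19), $F_e^2$ subsequently gains at most $A_e(D_i^2+\Gamma_e)+C\varepsilon$ per window. Summing over the $R/\eta$ windows and using (20), we obtain

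$$\Phi(r+R)\leqslant C\Delta^{-2}\big(\Phi(r)-\Phi(r+R)+C\eta/\Delta\big).$$

Thus $\Phi(r+R)\leqslant(1-c\Delta^2)\Phi(r)+C\eta/\Delta$. Iteration gives $\Phi(t)\leqslant C\eta\Delta^{-3}$ for $t\geqslant\tau/8$.

Put $\varepsilon_1=\varepsilon^{1/5}$. With (18), we conclude that $|Q_e-M_i|\leqslant\varepsilon_1$ on $[\tau/8,\tau]$. Write $\omega_i[r,t]=M_i(t)-M_i(r)\geqslant0$. On this part of $J$, (15) gives

$$\Big|\omega_i[r,t]-\int_r^t\sigma_e\,dA_e\Big|\leqslant C\varepsilon_1\qquad\text{whenever }A_e[r,t]\leqslant1. \tag{21}$$

*Step 4: the slacks are positive.* We show that $\sigma_e(t)\geqslant c\Delta$ for $t\geqslant\tau/4$. Fix $e$ and $t$, and put $\zeta=\max\{\sigma_e(t),\varepsilon_1\}$.

By (15) and (17), there is $r\geqslant\tau/8$ with $A_e[r,t]=1/2$. Since $M$ is nondecreasing, $\sigma_e\leqslant\zeta+\omega_i[r,t]$ throughout $[r,t]$. Then (21) gives $\omega_i[r,t]\leqslant C\zeta$.

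Keep $r$ fixed. Call a state $j$ *$(a,K)$-flat*, where $a\leqslant1$, if there is $T_j$ such that the actions of $j$ are played for total time at least $a$ in $[r,T_j]$ and $\omega_j[r,T_j]\leqslant K\zeta$. We have just shown that $i$ is $(1/2,C)$-flat.

Suppose that $j$ is $(a,K)$-flat. Choose a pair $e'$ at $j$ and times $r<t'<t''\leqslant T_j$ with

$$A_{e'}[r,t']=A_{e'}[t',t'']=a/(2m).$$

By (21), some $v\in[t',t'']$ has $\sigma_{e'}(v)\leqslant K'\zeta$, where $K'=2m(K+C)/a$. Hence

$$\sigma_{e'}(r)+P_{e'}\omega[r,v]=\sigma_{e'}(v)+\omega_j[r,v]\leqslant(K'+K)\zeta.$$

Both terms on the left are at least $-\varepsilon$, so both are at most $(K'+K+1)\zeta$. Moreover, (16) applied to indicator functions shows that each possible successor $l$ of $e'$ is occupied for time at least $p(e',l)a/(2m)-\varepsilon$ in $[r,v]$. Every such successor is therefore flat, with constants depending only on $a$, $K$, $B$ and the MDP.

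Repeat this construction, treating each state when it is first reached. After at most $s$ generations we have a closed set of states with one chosen pair at each, and every chosen pair has $\sigma(r)\leqslant C\zeta$. A stationary distribution of the resulting chain gives a point $x\in\mathcal X$ supported on these pairs. By (2), $\Delta\leqslant x\cdot\sigma(r)\leqslant C\zeta$. Since $\varepsilon_1/\Delta\to0$ as $\varepsilon\to0$, this proves $\sigma_e(t)\geqslant c\Delta$.

*Step 5: the barrier approaches its maximum.* On $[\tau/4,\tau]$ define $G=\sum_e\log(\delta_e^\rho/\sigma_e)$. Note that $\delta^\rho-\sigma=L(h^\rho-M)$. By (5) and strong concavity of the logarithm on $(0,C]$,

$$c\|\sigma-\delta^\rho\|^2\leqslant G\leqslant\sum_e(\delta_e^\rho-\sigma_e)/\sigma_e\leqslant C/\Delta. \tag{22}$$

Now use windows $[t,t+w]$ of length $w=\sqrt{\varepsilon_1}=\varepsilon^{1/10}$, and put

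$$x_e=A_e[t,t+w]/w,\qquad z_i=\omega_i[t,t+w]/w+w,\qquad\lambda=w\log(1/w).$$

Then $w\leqslant z_i\leqslant C$ and $\sigma(t+w)=\sigma(t)+wLz$. By (21) and then (16),

$$\frac{z_i}{\sigma_e}=x_e+O(w/\Delta),\qquad\Big|\sum_e\frac{z_i}{\sigma_e}(Lf)_e\Big|\leqslant\frac{Cw}{\Delta}\,\mathrm{sp}(f). \tag{23}$$

Apply $a-1\geqslant\log a+(\sqrt a-1)^2$ with $a=z_j/z_i$, and then (23) with $f=\log z$. We obtain

$$\sum_e\frac{(Lz)_e}{\sigma_e}\geqslant\sum_{e,j}\frac{p(e,j)}{\sigma_e}(\sqrt{z_j}-\sqrt{z_i})^2-\frac{C\lambda}\Delta\geqslant c\,\mathrm{sp}(z)^2-\frac{C\lambda}\Delta. \tag{24}$$

The last inequality uses that the MDP is communicating and that $\sigma,z\leqslant C$. Taylor expansion now gives

$$G(t+w)\leqslant G(t)-cw\,\mathrm{sp}(z)^2+Cw\lambda\Delta^{-2}. \tag{25}$$

Let $\bar z=\max_iz_i$. Some $x_e$ is at least $1/m$, so $\bar z\geqslant c\Delta$. Multiply the middle inequality in (22) by $\bar z$, write $\bar z=z_i+(\bar z-z_i)$, and use (23) with $f=h^\rho-M$. This gives

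$$c\Delta G\leqslant Cw/\Delta+C\,\mathrm{sp}(z)\sqrt G/\Delta,$$

and hence $G\leqslant Cw\Delta^{-2}+C\Delta^{-4}\mathrm{sp}(z)^2$. Substituting in (25) yields

$$G(t+w)\leqslant(1-cw\Delta^4)G(t)+Cw\lambda\Delta^{-2}.$$

For $t\geqslant\tau/2$ we therefore have $G\leqslant C\lambda\Delta^{-6}$ and $\|\sigma-\delta^\rho\|\leqslant C\sqrt\lambda\,\Delta^{-3}$.

By (5), the left side of (24) is then at most $C\,\mathrm{sp}(z)\sqrt\lambda\,\Delta^{-5}$. Hence $\mathrm{sp}(z)\leqslant C\sqrt\lambda\,\Delta^{-5}$, and (23) gives

$$x_e=\bar z/\delta_e^\rho+O(\sqrt\lambda\,\Delta^{-6}).$$

Summing over $e$ shows that $\bar z/\mu(\rho)=1+O(\sqrt\lambda\,\Delta^{-6})$. Thus $x_e-x_e^\rho$ and $z_i-\mu(\rho)$ are both $O(\sqrt\lambda\,\Delta^{-6})$.

Finally, add up the windows in $[t,t+1]$ and use $|Q_e-M_i|\leqslant\varepsilon_1$. By (7), the three denominators in the statement are at least $c\Delta$. The relative errors are therefore $O(\sqrt\lambda\,\Delta^{-7})=o(\varepsilon^{1/100})$. □

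### 3.3. The slower timescale

For $t\in[t_n,t_{n+1})$, put $\rho(t)=(1-\alpha_n)V_n(1)$. We apply Proposition 1 with $\rho=\rho(t)$ and $J=[t-\tau/2,t+\tau/2]$. We take $\varepsilon=(1-\alpha)^{1/4}$ for Algorithm-1 and $\varepsilon=t^{-1/4}$ otherwise.

By Lemma 2, the span is bounded and $V$ changes by $O(\tau)$ on $J$. So $(1-\alpha_k)V_k(j)$ differs from $\rho(t)$ by $O(\tau/H_n)$ on $J$, for every $j$. By (8) and Lemma 1, conditions (15) and (16) hold with error $O(\kappa_n\tau+\tau^2/H_n)$. This is $o(\varepsilon)$ for Algorithms 1 and 2, and for Algorithm-3 when $\theta>3/4$. Only the condition on $\Delta$ remains to be checked in each case.

Let $\varrho$ be the solution of

$$\dot\varrho=\mu(\varrho),\qquad\varrho(0)=0. \tag{26}$$

It is the inverse of $\Lambda(\rho)=\int_0^\rho da/\mu(a)$. By (7), $\rho^*\exp(-r)\leqslant\rho^*-\varrho(r)\leqslant\rho^*\exp(-r/m)$.

**Theorem 1.** *Under the Assumption, consider Algorithm-1 and put $n(r)=\lfloor r/(b(1-\alpha))\rfloor$. Fix $0<r_1<r_2$. As $\alpha\to1$ with $b\leqslant(1-\alpha)^3$, the following limits hold in probability, for every $e$ and uniformly in $r\in[r_1,r_2]$:*

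$$(1-\alpha)Q_{n(r)}(e)\to\varrho(r),\qquad\mathrm{sp}\big(V_{n(r)}-h^{\varrho(r)}\big)\to0,$$

$$b(1-\alpha)N_{n(r)}(e)\to\int_0^rx_e^{\varrho(a)}\,da.$$

**Proof.** Take $T=r_2+1$ in Lemma 1, and put $\Delta_0=(\rho^*-\varrho(r_2))/2$. Since $Q(t)\leqslant t$, we have $\rho(\tau)=o(1)$.

Consider $t=\tau,\tau+1,\dots$ up to $r_2/(1-\alpha)+1$. As long as $\rho(t)\leqslant\rho^*-\Delta_0$, Proposition 1 applies and gives, uniformly,

$$\rho(t+1)-\rho(t)=(1-\alpha)\mu(\rho(t))(1+o(1)).$$

Hence $\Lambda(\rho(t))=(1-\alpha)t+o(1)$. It follows that the bound on $\rho(t)$ does not fail in this range, and that $\rho(t)=\varrho((1-\alpha)t)+o(1)$.

The first limit now follows from the span bound. The second follows from the slack estimate in Proposition 1 and (4). For the third, sum the estimates of $A_e[t,t+1]$ and use $bN_n(e)=A_e[0,t_n]$. The initial interval contributes at most $(1-\alpha)\tau=o(1)$. □

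**Theorem 2.** *Under the Assumption, Algorithm-2 satisfies almost surely, for every $e$,*

$$N_n(e)/n\to x_e^0,\qquad\mathrm{sp}(V_n-h^0)\to0,\qquad Q_n(e)-V_n(i)\to0.$$

*In particular, the visit frequencies converge to the minimizer of Karmarkar's potential.*

**Proof.** Here $\rho(t)=0$ and $\Delta=\rho^*$, so Proposition 1 applies for all large $t$. With (4), it gives the last two limits and $A_e[0,t]/t\to x_e^0$. For any sequence $a_k$ and any $\gamma>0$, summation by parts shows that

$$\sum_{k<n}b(k)a_k=o(t_n^\gamma)\quad\Longrightarrow\quad\sum_{k<n}a_k=o(t_n^\gamma/b(n)). \tag{27}$$

Take $a_k=1\{e_k=e\}-x_e^0$ and $\gamma=1$, and note that $t_n/b(n)=O(n)$. □

For Algorithm-3, we first show that the growing horizon keeps the table optimistic.

**Lemma 3.** *For Algorithm-3, almost surely $(1-\alpha_n)\max_iV_n(i)\leqslant\rho^*-ct_n^{\theta-1}$ for all large $n$.*

**Proof.** Let $e_i^*$ attain the minimum in (3), and put

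$$Z_n(i)=Q_n(e_i^*)-h^*(i),\qquad W_n=\max_iZ_n(i),\qquad Y_n=\rho^*H_n-W_n.$$

Then $V_n\leqslant h^*+W_n$. If $e_k=e_i^*$, then (3) and $h^*\geqslant0$ give

$$\mathrm E[d_k|\mathbf F_k]\leqslant W_k-Z_k(i)+Y_k/H_k.$$

On a block starting at $l$, both $Y$ and $H$ change by $O(1)$. Since $|Y_k|\leqslant CH_k$, we have $Y_k/H_k\leqslant(Y_l^++C)/H_l$ there.

Let $y$ be the largest value of $W_k-W_l$ on the block. If $y>0$, sum the updates of a coordinate attaining it from its last crossing of $W_l$. By (9),

$$y\leqslant\tfrac12\big(y+(Y_l^++C)/H_l\big)+C\kappa_l.$$

Since $\kappa_l=o(1/H_l)$, this gives $y\leqslant(Y_l^++C)/H_l$.

Put $a=\rho^*\theta/10$. For large $l$, the quantity $\rho^*H$ gains at least $2at_l^{\theta-1}$ on the block. If $Y_l\leqslant at_l^{2\theta-1}$, then $y\leqslant(a+o(1))t_l^{\theta-1}$, because $\theta>1/2$. In that case $Y-at^{2\theta-1}$ gains at least $at_l^{\theta-1}/2$ on the block.

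These gains are not summable, and $Y-at^{2\theta-1}$ changes by $O(1)$ on any block. Hence eventually $Y_n\geqslant at_n^{2\theta-1}-C$. The claim follows from $V_n\leqslant\rho^*H_n-Y_n+C$. □

**Theorem 3.** *Under the Assumption, the following hold almost surely for Algorithm-3.*

*(a) Every pair is used infinitely often, the average cost converges to $\rho^*$, and*

$$\sum_{k<n}(g_k-\rho^*)\leqslant Cn^{1-(1-\beta)(1-\theta)}$$

*for some finite random $C$.*

*(b) Suppose also that $\theta\geqslant0.999$, and put $\Sigma_n=\theta\rho^*\sum_{k<n}(1+t_k)^{\theta-1}$. Then $\mathrm{sp}(V_n-h^\infty)\to0$, and*

$$\frac{N_n(e)}n\to x_e^\infty\quad(e\in E),\qquad\frac{N_n(e)}{\Sigma_n}\to\frac1{\delta_e^\infty}\quad(e\notin E^*),$$

$$\frac1{\Sigma_n}\sum_{k<n}(g_k-\rho^*)\to m-|E^*|.$$

**Proof.** (a) Every Q-value tends to infinity by Lemma 2, so every pair is used infinitely often. By (14) and Lemmas 2 and 3, for large $k$,

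$$g_k-\rho^*\leqslant d_k+v_k-v_{k+1}+Cb(k).$$

The increment of $\sum_eQ_k(e)\geqslant0$ is $b(k)d_k$. Summation by parts therefore gives $\sum_{k<n}d_k\leqslant CH_n/b(n)$. Since $v_n\geqslant0$ and $t_n=o(H_n/b(n))$, the stated bound follows. By (3) and the martingale strong law, the lower limit of the average cost is at least $\rho^*$.

(b) By Lemma 3, $\Delta(t):=\rho^*-\rho(t)\geqslant ct^{-1/1000}$. This eventually exceeds $\varepsilon^{1/200}=t^{-1/800}$, so Proposition 1 applies. With (7), it gives

$$\rho(t+1)-\rho(t)\geqslant t^{-\theta}\big(\Delta(t)/(2m)-o(1)\big).$$

The oscillation of $\rho$ on unit intervals tends to zero, and $\sum_tt^{-\theta}=\infty$. Hence $\Delta(t)\to0$. The convergence of the central path, together with (4) and (27), now gives the limits of $V_n$ and $N_n(e)/n$.

For $e\notin E^*$, Proposition 1 and (6) give

$$A_e[t,t+1]=(1+o(1))\,\big(V_1(t+1)-V_1(t)\big)/\delta_e^\infty.$$

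Since $V_1(t)\sim\rho^*t^\theta$, we get $A_e[0,t]\sim\rho^*t^\theta/\delta_e^\infty$. Apply (27) with $\gamma=\theta$ and

$$a_k=1\{e_k=e\}-\theta\rho^*(1+t_k)^{\theta-1}/\delta_e^\infty.$$

Because $\Sigma_n$ has the same order as $t_n^\theta/b(n)$, this proves $N_n(e)/\Sigma_n\to1/\delta_e^\infty$.

Finally, $g_k-\rho^*+h^\infty(X_{k+1})-h^\infty(X_k)$ is bounded and has conditional mean $\delta^\infty_{e_k}$. By Azuma's inequality, almost surely

$$\sum_{k<n}(g_k-\rho^*)=\sum_{e\notin E^*}N_n(e)\delta_e^\infty+O(\sqrt{n\log n}).$$

The error is $o(\Sigma_n)$, and each term of the sum is asymptotic to $\Sigma_n$. □

## 4. Routing examples

We give two consequences that can be computed by hand. The states are the nodes of a strongly connected directed network, the actions are its links, and every link costs one. Every point of $\mathcal X$ is then optimal, so $x^\rho=x^\infty$ maximizes $\sum_e\log x_e$ over $\mathcal X$ for all $\rho$.

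### 4.1. Network with 3 nodes

Take the links $1\to3$, $1\to2$, $2\to3$ and $3\to1$. If node 1 uses the direct link with probability $q$, then $x=(q,1-q,1-q,1)/(3-q)$. Maximizing

$$\log q+2\log(1-q)-4\log(3-q)$$

gives $q^2+6q-3=0$. Under Theorem 2 or Theorem 3(b), the direct link is therefore chosen on a limiting fraction $2\sqrt3-3\approx0.464$ of the visits to node 1. This holds for every tie-breaking rule. Greedy Q-learning thus need not share its visits equally among tied optimal actions.

### 4.2. Network with $s$ nodes

With unit costs, (2) gives $\mu(0)=1/m$ and

$$\sum_ex_e/x_e^0=m\qquad\text{for every }x\in\mathcal X.$$

So Algorithm-2 visits each pair with limiting frequency at least $1/m$ times the largest stationary frequency that any policy can give it. This holds for all pairs at once, and it remains true with random transitions.

In a network, every link lies on a cycle of length at most $s$, so $x_e^0\geqslant1/(sm)$. For comparison, consider a line in which each node $i<s$ has links to $i+1$ and to 1, and node $s$ has only a link to 1. The uniformly random policy uses the last link with frequency at most $2^{1-s}$. Algorithm-2 uses it with limiting frequency at least $1/(2s^2)$.

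## 5. Conclusions

For finite communicating MDPs with positive optimal average cost, we showed that greedy Q-learning computes points of the central path in three long-horizon regimes. The Q-values in each state become tied, and the switching among them produces a randomized policy with probabilities inversely proportional to the Bellman slacks. Raising the discount factor as in Algorithm-3 then gives optimal average cost without random actions or bonuses. Under the schedules of Theorem 3(b), every pair unused by optimal solutions contributes asymptotically the same amount to the regret.

Several questions remain. We have not optimized the restriction $\theta\geqslant0.999$. The constant in Step 4 of Proposition 1 may be exponentially small, or smaller, in the size of the MDP, so we do not obtain a polynomial convergence time. Our proofs also use a step-size common to all pairs. It would be useful to know which barrier, if any, is selected by step-sizes indexed by individual visit counts.
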